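# The Optimal Rate of Private Federated Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization lets data owners tune hyperparameters, clean data and learn shared representations without pooling their records. We determine the accuracy that is attainable when their messages must be differentially private. Suppose that $M\ge2$ clients hold $n$ records each, that the Upper-Level (UL) problem is nonconvex in $d$ variables, and that the Lower-Level (LL) problem is strongly convex in $p$ variables. Under $\rho$-concentrated differential privacy, and for $d\ge C\log(Mn)$, the optimal hypergradient norm is

$$\Theta\Big(\Big(\frac{d+p}{Mn^2\rho}\Big)^{1/3}\Big).$$

A single-loop adaptive algorithm, PriFBiO, attains this rate with heterogeneous clients. Our main result is the matching lower bound. It holds for all interactive protocols, with unlimited computation and communication, and also under approximate differential privacy. Thus the LL dimension, which costs a trusted curator nothing, must be paid in full once the data have two owners. The case $p=0$ shows that the known exponent $1/3$ for single-level private federated learning is optimal.

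## 1 Introduction

Federated Learning (FL) (McMahan et al., 2017) keeps each record with the client that owns it. We study the federated bilevel problem

$$
\begin{aligned}
\min_{x\in\mathbb R^d}\ & F(x):=\frac1M\sum_{m=1}^M f^m(x,y^*(x)) &&\text{(Upper-Level)}\\
\text{s.t. }\ & y^*(x)=\arg\min_{y\in\mathbb R^p}\frac1M\sum_{m=1}^M g^m(x,y). &&\text{(Lower-Level)}
\end{aligned}\tag{1}
$$

Client $m$ holds a list $S^m$ of $n$ records. The functions $f^m$ and $g^m$ are the averages over $\xi\in S^m$ of losses $f(\cdot;\xi)$ and $g(\cdot;\xi)$. This is the problem of Huang (2022), with each client's distribution given by its data. Two applications explain why we keep $d$ and $p$ separate.

**1) Federated hyperparameter tuning.** Here $x$ lists a few regularization weights and $y$ is the trained model, so $d\ll p$. Only $x$ is released, and one may hope that the price of privacy depends only on $d$.

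**2) Federated hyper-representation learning.** Here $x$ is a feature map and $y$ is a regularized linear head. Typically $d\gg p$, and the question is the price of nonconvexity.

**Table 1.** Bounds on $\mathbb E\|\nabla F(\hat x)\|$. A trusted curator is the case $M=1$. For results stated under $(\varepsilon_{\rm dp},\delta)$-privacy we write $\rho=\varepsilon_{\rm dp}^2$.

| Reference | Problem | Trusted curator | Bound |
|---|---|---|---|
| Arora et al. (2023) | single-level | yes | $\tilde O((d/n^2\rho)^{1/3})$, $\ \Omega((d/n^2\rho)^{1/2})$ |
| Kornowski (2024) | bilevel | yes | $\tilde O((d/n^2\rho)^{1/4}+(p/n^2\rho)^{1/6})$ |
| Lowy and Liu (2025) | bilevel | yes | $\tilde O((d/n^2\rho)^{1/4})$ |
| Lowy et al. (2023) | single-level | no | $\tilde O((d/Mn^2\rho)^{1/3})$ |
| **Theorems 1 and 2** | **both** | **no** | $\Theta(((d+p)/Mn^2\rho)^{1/3})$ |

Work on (1) has mainly counted samples and rounds, with $\epsilon^{-3}$ and $\epsilon^{-2}$ as the usual targets. Keeping records local does not protect them, however, since gradients can disclose them. This leads to the following question.

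> **How accurately can any federated algorithm solve (1) if its messages must be differentially private?**

We make three contributions.

1. We give an adaptive single-loop algorithm that attains the rate in Table 1 without logarithmic factors. It reaches accuracy $\epsilon$ in $O(\epsilon^{-2})$ rounds.
2. We prove a matching lower bound that makes no oracle assumption. To our knowledge, it is the first lower bound for private stationary points that holds for unrestricted algorithms and exceeds the mean-estimation rate. It is also the first to show that $p$ cannot be avoided.
3. We determine the rate when secure aggregation is available and half of the clients may collude. The factor $M$ becomes $M^2$, while the exponent and the dependence on $p$ remain.

## 2 Related Works

### 2.1 Federated Bilevel Optimization

Federated methods for (1) include FedNest (Tarzanagh et al., 2022) and AdaFBiO (Huang, 2022). The latter combines adaptive matrices with the STORM estimator (Cutkosky and Orabona, 2019). Recent oracle lower bounds for bilevel problems are due to Chen et al. (2025) and Gu et al. (2026). These works impose no privacy constraint.

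### 2.2 Private Optimization

Arora et al. (2023) and Tran and Cutkosky (2022) obtain the exponent $1/3$ by adding noise to gradient differences. Lowy et al. (2023) do so without a trusted server. A trusted curator can beat this exponent in low dimension (Lowy et al., 2024), and can remove $p$ from bilevel bounds (Lowy and Liu, 2025). Theorem 2 shows that neither improvement extends to two clients.

Chen and Wang (2024) give a locally private decentralized bilevel method. Lower bounds for single-level federated estimation and learning appear in Duchi and Rogers (2019), Auddy et al. (2026) and Xiang et al. (2026). McGregor et al. (2010) separated two-party privacy from central privacy.

### 2.3 Lower Bound Techniques

Our hard function uses hidden descending paths (Hubáček and Yogev, 2017) and conical channels (Kornowski and Shamir, 2021). Its stages have the length used by Arjevani et al. (2023). Splitting a path between two parties goes back to Babichenko et al. (2019).

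The records are generated by fingerprinting codes in the style of Boneh and Shaw (1998) and Tardos (2008), which Bun et al. (2014) brought to privacy. The information arguments draw on Bar-Yossef et al. (2004), Jayram (2009), and Braverman and Weinstein (2012). The new step is to store the path and the directions for following it at very different strengths. Every stage then uses up its own share of the privacy budget.

## 3 Preliminaries

### 3.1 Notations

Norms are Euclidean or spectral, $t_+=\max(t,0)$, and $\odot$ is the coordinatewise product. We write $f$ and $g$ for the averages over all records, and we use the convention $0/\|0\|=0$. The case $p=0$ is the single-level problem. Throughout,

$$\epsilon_*=\Big(\frac{d+p}{Mn^2\rho}\Big)^{1/3}.$$

### 3.2 Assumptions

Records come from a known domain $\Xi$. The first three assumptions hold for all $\xi,\xi'\in\Xi$.

**Assumption 1.** The function $g(x,\cdot;\xi)$ is $\mu$-strongly convex.

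**Assumption 2.** The maps $f$, $\nabla f$, $\nabla_yg$, $\nabla^2_{xy}g$ and $\nabla^2_{yy}g$ of each record are $L$-Lipschitz in $(x,y)$.

**Assumption 3.** $\|\nabla_yg(x,y;\xi)-\nabla_yg(x,y;\xi')\|\le L$ for all $x,y$.

**Assumption 4.** $F(0)-\inf F\le\Delta$ and $\|y^*(0)\|\le\Delta$.

We regard $L,\mu,\Delta$ as fixed and put $\kappa=L/\mu$.

### 3.3 Distributed Bilevel Optimization

Let $v^*(x)=(\nabla^2_{yy}g)^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. Then $\|v^*(x)\|\le\kappa$. Following Dagréou et al. (2022), define for $z=(x,y,v)$

$$D(z;\xi)=\big(\nabla_xf-\nabla^2_{xy}g\,v,\ \ \nabla_yg,\ \ \nabla^2_{yy}g\,v-\nabla_yf\big),$$

with all derivatives taken at $(x,y;\xi)$. Let $D^m$ be its average over $S^m$, and let $D$ be its average over all records. Then $D(x,y^*(x),v^*(x))=(\nabla F(x),0,0)$.

**Lemma 1.** There is $\Lambda\ge1$, depending only on $L$ and $\mu$, such that $y^*$, $v^*$ and $\nabla F$ are $\Lambda$-Lipschitz. On $\{\|v\|\le\kappa\}$, each $D(\cdot;\xi)$ is $\Lambda$-Lipschitz and $\|D(z;\xi)-D(z;\xi')\|\le\Lambda$.

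### 3.4 Private Protocols

A protocol has any finite number of rounds. In each round, the server or a client sends a message of any length. The message is computed from the earlier messages, the sender's data and the sender's own randomness. The transcript $\Pi$ consists of all messages and the server's output $\hat x$.

Let $P$ and $P'$ be the laws of $\Pi$ on any two datasets that differ in one record.

- The protocol is **$\rho$-zCDP** (Bun and Steinke, 2016) if the Rényi divergences satisfy $D_a(P\|P')\le a\rho$ for all $a>1$.
- It is **$(\varepsilon_{\rm dp},\delta)$-DP** if $P(E)\le e^{\varepsilon_{\rm dp}}P'(E)+\delta$ for every event $E$.

For $n=1$ this is the fully interactive local model.

## 4 Private Federated Bilevel Optimization Algorithm

**Algorithm 1 (PriFBiO).** Given $T$, set $\eta=T^{-1/2}$, $\gamma=1/(6\kappa\Lambda)$, $\varsigma^2=13\Lambda^2/(n^2\rho)$, $z_1=0$ and $G_0=0$. For $t=1,\dots,T$:

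1. Each client sends
$$D^m(z_t)-(1-\eta)D^m(z_{t-1})+\mathcal N(0,\varsigma^2I),$$
omitting the second term when $t=1$.
2. The server adds the average message to $(1-\eta)G_{t-1}$ and obtains $G_t=(G^x_t,G^y_t,G^v_t)$.
3. The server forms from the transcript any matrix $A_t$ with $I\preceq A_t\preceq\bar AI$.
4. The server broadcasts $z_{t+1}$, given by
$$x_{t+1}=x_t-\gamma\eta A_t^{-1}\frac{G^x_t}{\|G^x_t\|},\qquad y_{t+1}=y_t-\eta\frac{G^y_t}{\|G^y_t\|},\qquad v_{t+1}=\mathrm{Proj}_{\|v\|\le\kappa}\Big(v_t-\eta\frac{G^v_t}{\|G^v_t\|}\Big).$$

The output $\hat x$ is uniform on $x_1,\dots,x_T$.

Step 1 is the STORM recursion with Gaussian noise. Normalized steps bound the sensitivity of each message after the first by $O(\eta/n)$, so the noise level does not depend on $T$. Step 3 permits Adam-type matrices with clipped entries.

The shared variable $v$ is needed because averaging local hypergradients, as AdaFBiO does, can fail for heterogeneous clients. For example, take $g^{1,2}=y^2/2\mp y\sin x$ and $f^{1,2}=\pm y-\sin x$. Both local hypergradients vanish identically, but $F'(x)=-\cos x$.

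## 5 Theoretical Analysis

The proofs are in the Appendix.

### 5.1 Convergence Analysis of PriFBiO

**Theorem 1.** Suppose that Assumptions 1–4 hold and $\epsilon_*\le1$. With $T=\lceil\epsilon_*^{-2}\rceil$, Algorithm 1 is $\rho$-zCDP and satisfies

$$\mathbb E\|\nabla F(\hat x)\|\le C\bar A\,\epsilon_*,$$

where $C$ depends only on $L,\mu,\Delta$.

### 5.2 Lower Bound for All Protocols

**Theorem 2.** Fix $L\ge2\mu>0$ and $\Delta>0$. There are an absolute constant $C_0$ and a constant $c=c(L,\mu,\Delta)>0$ with the following property. Suppose that

$$M\ge2,\qquad \rho\le1,\qquad \epsilon_*\le1,\qquad d\ge C_0\log(Mn).$$

Then there are a finite record domain and losses, satisfying Assumptions 1–4 for every dataset, such that every $\rho$-zCDP protocol has a dataset on which

$$\mathbb P\big(\|\nabla F(\hat x)\|\ge c\,\epsilon_*\big)\ge3/4.$$

The same holds for every $(\sqrt\rho,\delta)$-DP protocol with $\delta\le(Mn)^{-4}$.

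**Remark 1.** Under zCDP the two theorems match up to a constant. For $n=1$, accuracy $\epsilon$ therefore takes $\Theta((d+p)\rho^{-1}\epsilon^{-3})$ clients. Running Algorithm 1 with $\rho=\varepsilon_{\rm dp}^2/(9\log(1/\delta))$ makes it $(\varepsilon_{\rm dp},\delta)$-DP. Under that notion the bounds differ by a factor $O(\log^{1/3}(1/\delta))$.

**Remark 2.** The exponent arises as follows. The hard function is stationary only at the end of a path with $1/\epsilon$ corners. The path is shared between two groups of clients in a form that is too expensive to search. At each corner, the next direction is a function of two keys of $\Theta(d+p)$ bits, stored in an $\epsilon$ fraction of the records. Privacy allows about $Mn^2\rho\epsilon^2$ key bits to be revealed in total, while the path needs $(d+p)/\epsilon$ of them.

### 5.3 Secure Aggregation

Now give the clients private channels and an ideal primitive that reveals to the server only the sum of their vectors. Let $M$ be even. Require the joint view of the server and any $M/2$ clients to be $\rho$-zCDP with respect to the other clients' records.

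**Corollary 1.** If $\rho\le1$, $d\ge C_0\log(Mn)$ and $d+p\le M^2n^2\rho/2$, the optimal expected hypergradient norm in this model is

$$\Theta\Big(\Big(\frac{d+p}{M^2n^2\rho}\Big)^{1/3}\Big).$$

## 6 Conclusion

We determined the optimal rate of private federated bilevel optimization in $M$, $n$, $\rho$ and both dimensions. The result also settles the single-level nonconvex case. It concerns the empirical objective and information-theoretic privacy. We have not determined the dependence on $\kappa$, the factor $\log(1/\delta)$, or the rate for $d=o(\log(Mn))$.

## A Appendix

### A.1 The Upper Bound

**Proof of Lemma 1.** Strong convexity makes $y^*$ $\kappa$-Lipschitz. The maps $\nabla f$, $\nabla^2_{xy}g$, $\nabla^2_{yy}g$ and $(\nabla^2_{yy}g)^{-1}$ are bounded and Lipschitz, and sums and products preserve these properties. The remaining component $\nabla_yg$ is covered by Assumptions 2 and 3. ∎

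**Lemma 2.** Let $\varphi$ be $\mu$-strongly convex and $L$-smooth, with minimizer $y^\star$. Suppose that $\|G-\nabla\varphi(y)\|\le e$, and put $a=\|y-y^\star\|$. Let $y^+$ be the projection of $y-\eta G/\|G\|$ onto a closed convex set containing $y^\star$. If $\|y'-y^\star\|\le\eta/(6\kappa)$, then

$$\|y^+-y'\|^2\le a^2-\frac{\eta a}{3\kappa}+\frac{6\eta e}{\mu}+2\eta^2 .$$

**Proof.** We first show that

$$\langle G/\|G\|,\,y-y^\star\rangle\ge a/(3\kappa)-3e/\mu.$$

If $e\le\mu a/2$, this follows from $\langle G,y-y^\star\rangle\ge\mu a^2/2$ and $\|G\|\le3La/2$. Otherwise the left side is at least $-a$, and $a<2e/\mu$.

Hence $\|y^+-y^\star\|^2\le a^2-2\eta a/(3\kappa)+6\eta e/\mu+\eta^2$. Since $\|y^+-y^\star\|\le a+\eta$, replacing $y^\star$ by $y'$ adds at most $\eta a/(3\kappa)+\eta^2$. ∎

**Proof of Theorem 1.** We have $\|z_t-z_{t-1}\|\le2\eta$. By Lemma 1, the first message has sensitivity at most $\Lambda/n$, and each later one has sensitivity at most $5\Lambda\eta/n$. A Gaussian message of sensitivity $s$ is $s^2/(2\varsigma^2)$-zCDP, and these parameters add under adaptive composition (Bun and Steinke, 2016). The total is at most $\Lambda^2(1+25T\eta^2)/(2n^2\varsigma^2)=\rho$.

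The error $G_t-D(z_t)$ equals $1-\eta$ times the previous error, plus the averaged noise. Its norm $e_t$ therefore satisfies

$$\mathbb Ee_t^2\le\frac{(d+2p)\varsigma^2}{M\eta}=O(\epsilon_*^2).$$

Let $a_t=\|y_t-y^*(x_t)\|$ and $b_t=\|v_t-v^*(x_t)\|$. Both targets move by at most $\Lambda\gamma\eta=\eta/(6\kappa)$ per round. Summing Lemma 2 for $\varphi=g(x_t,\cdot)$ gives $T^{-1}\sum_t\mathbb Ea_t=O(\epsilon_*)$.

Next apply Lemma 2 to $\varphi(v)=\frac12v^\top\nabla^2_{yy}g\,v-\langle\nabla_yf,v\rangle$, with the derivatives taken at $(x_t,y^*(x_t))$. The gradient error is at most $e_t+\Lambda a_t$, so $T^{-1}\sum_t\mathbb Eb_t=O(\epsilon_*)$.

Finally, $\|G_t^x-\nabla F(x_t)\|\le e_t':=e_t+\Lambda(a_t+b_t)$. Smoothness of $F$ gives

$$F(x_{t+1})\le F(x_t)-\gamma\eta\big(\|\nabla F(x_t)\|/\bar A-2e_t'\big)+\Lambda\gamma^2\eta^2/2 .$$

Sum over $t$, divide by $\gamma\eta T$, and use $1/(\eta T)=\eta\le\epsilon_*$. ∎

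### A.2 Parameters and Codes

From now on, $C$ and $c$ denote positive absolute constants. Set

$$\epsilon=c_0\epsilon_*,\quad J=\lfloor1/\epsilon\rfloor,\quad N=(Mn)^4,\quad k=\lceil C_1\log N\rceil,\quad \ell=\lfloor(d+p)/8\rfloor .$$

Here $c_0$ is small, $C_1$ is large, and $C_0$ is chosen last. We have $(Mn)^2\ge d\ge C_0\log(Mn)$. A large $C_0$ therefore makes $Mn$ and $\ell/k$ as large as we need. It also gives $1+6k\le d/3$ and $\epsilon\ge(Mn)^{-2/3}$.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$ and $|t\chi'(t)|\le1$. Call a $C^1$ function *tame* if its gradient is bounded and Lipschitz, with absolute constants.

**Lemma 3.**

(a) A finite sum of tame functions is tame if no two of them are nonzero at the same point.

(b) Let $r$ be the norm of a block of variables. Let $\phi$ be tame, zero for $r\ge8$, and zero together with its gradient at $r=0$. Let $G$ be smooth and supported in $\{\|w\|\le C\}$, with derivatives of order at most two bounded by $C$. Then $\phi\,G(w/r)$, extended by zero at $r=0$, is tame.

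**Proof.** In (a), at most one gradient is nonzero at each point, so the Lipschitz constant at most doubles. In (b), $|\phi|\le Cr^2$ and $\|\nabla\phi\|\le Cr$, while the $j$-th derivatives of $G(w/r)$ are $O(r^{-j})$. The gradient of the product is thus $O(r)$, and its local Lipschitz constant is bounded on $\{r>0\}$. ∎

For $a\in\{\pm1\}^j$, write $\hat a=a/\sqrt j$. Call two strings *far* if they differ in at least a quarter of their positions. A uniform string fails to be far from a given string with probability at most $e^{-j/8}$. Random choice therefore provides the following objects.

- Pairwise far strings $\mathsf e_u\in\{\pm1\}^k$ for $u\in\mathbb Z_N$. The unit vectors $e_u=\hat{\mathsf e}_u$ are at distance at least $1$ from each other.
- Sets $\mathcal K_\sigma\subset\{\pm1\}^\ell$ for $\sigma\in\mathbb Z_N$, each of size $\lceil e^{\ell/40}\rceil$, such that all their strings are pairwise far.

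By Hoeffding's inequality and a union bound, we may also require every nontrivial character to have average at most $e^{-\ell/100}$ in absolute value on every $\mathcal K_\sigma$.

Let $\mathcal P_\sigma$ be the uniform law on pairs $(a,b)$ with $a\odot b\in\mathcal K_\sigma$. For $[0,1]$-valued functions $X$ and $Y$, Fourier expansion and Cauchy–Schwarz give

$$\big|\mathbb E_{\mathcal P_\sigma}X(a)Y(b)-\mathbb EX\,\mathbb EY\big|\le e^{-\ell/100},\tag{2}$$

where the unmarked expectations are uniform.

Let $\mathrm{sg}:\mathbb R\to[-1,1]$ be smooth and equal to the sign function outside $(-\frac12,\frac12)$. For $\mathsf c\in\{\pm1\}^j$ and $w=(w_A,w_B)\in\mathbb R^{2j}$, define the *decoder*

$$\mathrm{dec}_{\mathsf c}(w)=\chi(\|w\|/2)\ \chi\Big(20-\frac{20}{j}\sum_{l=1}^j\mathsf c_l\,\mathrm{sg}(\sqrt j\,w_{A,l})\,\mathrm{sg}(\sqrt j\,w_{B,l})\Big).$$

Its first two derivatives are bounded by $C$, because the Hessian of the inner average is block diagonal. It has two further properties.

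- **(D1)** Decoders of far strings are never nonzero together. Both inner averages would have to exceed $0.8$, but their sum is at most $1.5$.
- **(D2)** Suppose that $\|w-(\hat a,\hat b)\|\le0.07$. Near $w$, the decoder is identically $1$ if $a\odot b=\mathsf c$, and identically $0$ if $a\odot b$ is far from $\mathsf c$. Indeed, fewer than $0.02j$ summands differ from their values at $(\hat a,\hat b)$.

### A.3 A Function That Is Stationary Only at the End of a Path

Let $x=(s,z^0,z^1)\in\mathbb R^{1+2k}$, and read the superscripts modulo $2$. Put $h=1/400$, $\tau=10^6\epsilon$ and $s_i=s_0+6i$, where $s_0$ is a large absolute constant. Fix a nondecreasing function $\nu$, smooth on $(0,\infty)$, with $\nu(t)=t_+$ for $t\le\frac12$ and $\nu(t)=1$ for $t\ge1$.

A sequence $u_0=0,u_1,\dots,u_J$ in $\mathbb Z_N$ defines a path $Z(s)\in\mathbb R^{2k}$. For $s\le s_1$, let $Z(s)=(e_0,0)$. For $t=s-s_i\in[0,6]$, let

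$$Z^i(s)=\nu(t)e_{u_i},\qquad Z^{i-1}(s)=\chi(t)e_{u_{i-1}}.$$

Thus stage $i$ writes $u_i$ in one block and then erases the other block. Put $q_{\rm path}=\|(z^0,z^1)-Z(s)\|^2$.

At corner $i$, use the coordinates $v=(t,z,z')$, where $t=s-s_i$, $z=z^i$ and $z'=z^{i-1}-e_{u_{i-1}}$. Write $e=e_{u_i}$. Let $\tilde\nu(t)=(t+\epsilon)^2/(4\epsilon)$ for $|t|\le\epsilon$, and $\tilde\nu(t)=t_+$ otherwise. Define

$$
\begin{aligned}
q_{\rm end}&=\|z'\|^2+\|z\|^2+t_+^2,\\
q_{\rm cone}&=q_{\rm end}-2t_+\langle e,z\rangle\,\chi(100\|z/t-e\|),\\
q_{\rm round}&=\|z'\|^2+\|z-\tilde\nu(t)e\|^2,\\
q_{\rm open}&=(1-\varphi)\,q_{\rm cone}+\varphi\,q_{\rm round},\qquad \varphi=\chi(\|v\|/\tau).
\end{aligned}
$$

For $|t|\le\frac12$, the function $q_{\rm cone}$ is pointwise a convex combination of $q_{\rm end}$ and $q_{\rm path}$.

Let $\theta(q)=1-(1-q/h^2)_+^2$. To a function $q$ we associate $(1-\theta(q))U_{\rm in}+\theta(q)U_{\rm out}$, where

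$$U_{\rm in}=-\epsilon s,\qquad U_{\rm out}=1+\epsilon\sqrt{1+\|x-(0,e_0,0)\|^2}.$$

We use the following choices of $q$. Unless stated otherwise, $q=q_{\rm path}$.

- For $0\le i\le J$, the function $U_i$ uses $q_{\rm cone}$ on $|t|\le\frac12$ at corners $1,\dots,i$. It uses the $q_{\rm end}$ of corner $i+1$ for all $s\ge s_{i+1}-\frac12$.
- The function $U$ is defined like $U_J$, with $q_{\rm open}$ in place of $q_{\rm cone}$.

The pieces fit together. For $t\le-\frac14$, the local formulas equal $q_{\rm path}$. For $\frac14\le t\le\frac12$, either $q_{\rm open}=q_{\rm cone}=q_{\rm path}$ or all three are at least $h^2$.

Finally, define the *cells*

$$\mathcal C_{i,u}=\big\{s_i\le s\le s_i+7,\quad 0<\|z^i\|\le2,\quad \big\|z^i/\|z^i\|-e_u\big\|\le0.1\big\}.$$

**Lemma 4.** We have

$$U=U_0+\sum_{i=1}^J\big(\phi_{i,u_{i-1},u_i}+\psi_{i,u_{i-1},u_i}\big),\tag{3}$$

where each term is tame and depends only on its indices, and $U_0\ge-C$. The function $\phi_{i,u',u}$ vanishes outside $\mathcal C_{i,u}$. The function $\psi_{i,u',u}$ vanishes outside the ball $\|v\|\le4\tau$ at corner $i$. Moreover,

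$$\|\nabla U(x)\|\le c\epsilon\quad\Longrightarrow\quad\|z^J-e_{u_J}\|\le h.$$

**Proof.** *Decomposition.* Call $\{q<h^2\}$ the tube. On it, $1\le U_{\rm out}-U_{\rm in}\le C$, because $J\le1/\epsilon$.

The difference $q_{\rm cone}-q_{\rm end}$ has the form $t_+^2G(z/t)$. Its gradient is Lipschitz by the computation in Lemma 3(b). On the support of $\varphi$, the difference $q_{\rm round}-q_{\rm cone}$ has size $O(\tau^2)$, gradient $O(\tau)$ and second derivatives $O(1)$. Hence $U$ and all $U_i$ are tame and at least $-C$.

Let $\phi_{i,u_{i-1},u_i}=U_i-U_{i-1}$. For $t\le\frac12$, it is nonzero only if $t>0$ and $\|z/t-e\|\le0.04$. For $t>\frac12$, it is nonzero only if $\|z-\nu(t)e\|<h$ and $t\le6+h$. Both regions lie in $\mathcal C_{i,u_i}$. Let $\psi_{i,u_{i-1},u_i}$ be the change caused by replacing $q_{\rm cone}$ with $q_{\rm open}$ at corner $i$. This proves (3).

*Outside the tube.* Here $\|\nabla U\|=\|\nabla U_{\rm out}\|\ge\epsilon h/2$. Points of the tube with $s\ge s_{J+1}-\frac12$ satisfy the conclusion. It remains to bound the gradient from below on the rest of the tube.

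*A direction in which $q$ increases.* Let $\tilde Z$ be the path with its corners rounded by $\tilde\nu$. Call a point *regular* if $q=\|(z^0,z^1)-\tilde Z(s)\|^2$ near it. Every other point lies at a corner and has $\|v\|\ge\tau$. It satisfies either $|t|\le\epsilon$, or $t>\epsilon$ and $\|z-te\|\ge t/100$. In both cases

$$\min(q_{\rm cone},q_{\rm round})\ge(\|v\|/202)^2,\qquad q_{\rm round}\le2q_{\rm cone}.\tag{4}$$

In the first case, the square roots of both functions are within $2\epsilon$ of $\|v\|$. In the second, $\|v\|\le\|z'\|+201\|z-te\|$ and $q_{\rm round}=q_{\rm path}\le2q_{\rm end}=2\|v\|^2$.

At such a point, differentiate along $E=(t_+,z,z')$. Homogeneity and the bound $|\tilde\nu-t_+\tilde\nu'|\le\epsilon$ give

$$\partial_Eq_{\rm cone}=2q_{\rm cone},\qquad \partial_Eq_{\rm round}\ge2q_{\rm round}-2\epsilon\sqrt{q_{\rm round}},\qquad -1\le\partial_E\varphi\le0.$$

By (4), $(q_{\rm round}-q_{\rm cone})_+\le q$ and $\sqrt q>4900\epsilon$. Therefore $\partial_Eq\ge q-2\epsilon\sqrt q\ge q/2$. We also have $\|\nabla q\|\le C\|v\|\le C\sqrt q$.

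So at every point with $q>0$ there is a unit vector $X$ with nonnegative $s$-component and $\partial_Xq\ge\sqrt q/404$. At regular points take the radial direction in $(z^0,z^1)$, and elsewhere take $E/\|E\|$.

*Points with $\sqrt q\ge2500\epsilon$.* We construct a vector $Y$ with

$$\|Y\|\le2,\qquad \partial_Yq\ge\sqrt q/808\ge3\epsilon,\qquad \partial_YU_{\rm out}\ge c\epsilon\sqrt q.$$

For $s\ge s_0$, add a small absolute constant to the $s$-component of $X$. The second bound holds because $|\partial_sq|\le C\sqrt q$. The third holds because $s_0$ is large and $\|(z^0,z^1)-(e_0,0)\|\le3$ on the tube. For $s<s_0$ the tube is straight, and we add $\operatorname{sign}(s)$ to the $s$-component instead.

Since $\theta'\ge1-\theta$ and $U_{\rm out}-U_{\rm in}\ge1$, we obtain

$$\partial_YU\ge-2\epsilon(1-\theta)+c\epsilon\theta\sqrt q+3\epsilon(1-\theta).$$

This is at least a constant multiple of $\epsilon$, because $\theta\ge\frac12$ implies $q\ge h^2/4$.

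*Points with $\sqrt q<2500\epsilon$.* These are regular, and $\theta=O(\epsilon^2)$. Along $Y=(1,\tilde Z'(s))$ we have $\partial_Yq=0$. Hence $\partial_YU\le-\epsilon/2$, while $\|Y\|\le C$. ∎

Terms of (3) with impossible indices, such as $\phi_{1,u',u}$ with $u'\ne0$, are set to zero.

### A.4 Distributing the Function among the Clients

Split the clients into groups A and B of sizes $M_A,M_B\ge M/3$.

**Secrets.** Draw $\sigma_1,\dots,\sigma_J$ independently and uniformly from $\mathbb Z_N$, and put $u_i=\sigma_1+\dots+\sigma_i$. Given these, draw independently:

- *Keys* $(a_i,b_i)\sim\mathcal P_{\sigma_i}$ for each stage $i$.
- *Table entries* $\alpha_{i,u},\beta_{i,u}\in\{\pm1\}^k$ for each cell. They are uniform subject to the conditions $\alpha_{i,u_i}\odot\beta_{i,u_i}=\mathsf e_{u_{i-1}}$.

Group A receives copies of $(\alpha,a)$, and group B receives copies of $(\beta,b)$. We describe group A. Group B is treated in the same way, with independent randomness.

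**Copies.** To copy a string into $K$ records, give each bit an independent *pattern* in $\{+,-,*\}^K$. Then replace every star by an independent fair sign. With probability $1-10^{-5}$, the pattern repeats the bit $K$ times. Otherwise the bit is *erased*, and its pattern is drawn as follows.

- The table is copied into all $K=nM_A$ records of the group. An erased bit gets the pattern $+^{r-1}\,*\,-^{K-r}$, with $r$ uniform in $\{1,\dots,K\}$.
- The keys are copied into the first $K=\lceil n\epsilon\rceil$ records of each client, independently across clients. For an erased bit, draw $r\in\{1,\dots,K\}$ with probability proportional to $r^{-1/2}$. Put stars in $r$ uniformly chosen positions, and one common fair sign in all the others.

Each key copy is then kept independently with probability $\vartheta=n\epsilon/\lceil n\epsilon\rceil$. All other key fields are zero.

A record consists of its group, a table copy, a key field and a weight. The $l$-th record of group A has weight $\varpi_l=(2l-1)/(nM_A)-1$. The domain $\Xi$ is the finite set of all such tuples.

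Call the outcome *good* if three conditions hold.

1. For all $u\ne u_i$, the product $\alpha_{i,u}\odot\beta_{i,u}$ is far from every $\mathsf e_{u'}$.
2. Every copy of a table entry or key is within $0.01$ of the original, after normalization.
3. In each group, the fraction of records with a kept key lies in $[0.99\epsilon,1.01\epsilon]$.

The outcome is good with probability at least $0.9$. The first two conditions follow from Chernoff and union bounds, since $\ell\ge k\ge C_1\log N$. The third follows from Chebyshev's inequality, since $Mn\epsilon$ is large.

**Losses.** Add variables $w=(w^0_A,w^0_B,w^1_A,w^1_B)\in\mathbb R^{4k}$ and $y\in\mathbb R^{2\ell}$. Put $r_i=\|z^i\|$ and $w^i=(w^i_A,w^i_B)$. Let $\omega$ be a smooth $[0,1]$-valued function that equals $1$ on $[0,7]$ and vanishes outside $[-1,8]$. Define

$$\omega_{i,u}=\omega(s-s_i)\,\chi(r_i/2)\,\chi(10\|z^i/r_i-e_u\|),$$

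with value zero at $r_i=0$. This function equals $1$ on $\mathcal C_{i,u}$. Among indices $i$ of one parity, at most one $\omega_{i,u}$ is nonzero at any point.

Let $\Psi(w)=w\,\chi(\|w\|/R)$. Choose the absolute constant $R\ge2$ so that $\|\nabla^2\langle e,\Psi\rangle\|\le\frac14$ whenever $\|e\|\le1$. Let $\mathrm{hub}$ be the radial Huber function that equals $\frac12\|\cdot\|^2$ up to radius $32R$. Define the data-independent functions

$$\bar\psi_{i,u}(x,y)=\sum_{\sigma}\sum_{\mathsf c\in\mathcal K_\sigma}\mathrm{dec}_{\mathsf c}(y/\epsilon)\,\psi_{i,u,u+\sigma}(x),\qquad\bar\psi_{J+1,u}=0,$$

$$V=U_0+\bar\psi_{1,0}+\sum_{i,u,u'}\big(\phi_{i,u',u}+\bar\psi_{i+1,u}\big)\,\mathrm{dec}_{\mathsf e_{u'}}(w^i/r_i).$$

Consider a group-A record $\xi$ with table $\alpha'$, keys $a'$ and weight $\varpi$. Let $\mathsf n_{i,u}=1+2\varpi\cdot\operatorname{mean}(\alpha'_{i,u})$, where the mean is over the $k$ signs. For a small absolute constant $\lambda$, set

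$$f(x,w,y;\xi)=\sum_{\text{blocks }b\text{ of }w}\mathrm{hub}(b)+\lambda V+\frac M{M_A}\sum_{i,u}r_i^2\Big(\tfrac12\omega_{i,u}^2\,\mathsf n_{i,u}-\omega_{i,u}\big\langle\hat\alpha'_{i,u},\Psi(w^i_A/r_i)\big\rangle\Big),$$

$$\Gamma(s;\xi)=\frac M{M_A}\sum_i\chi(2|s-s_i|)\,(\hat a_i',0).$$

Group B uses the blocks $w^i_B$ and the second half of $y$. There are two cases.

- If $p\ge d/3$, the UL variable is $(x,w)$, and $g=\frac12\|y\|^2-\langle y,\Gamma(s;\xi)\rangle$.
- If $p<d/3$, the UL variable is $(x,w,y)$, and we add $\mathrm{hub}(y)-\langle\Psi(y),\Gamma(s;\xi)\rangle$ to the UL loss.

The variables fit because $1+6k\le d/3$ and $2\ell\le(d+p)/4$. Unused UL coordinates are ignored. Unused LL coordinates receive the loss $\frac12\|\cdot\|^2$.

**Lemma 5.** Assumptions 1–4 hold for every dataset, with absolute constants. On a good outcome, $\|\nabla F\|\le c\epsilon$ implies $\|z^J-e_{u_J}\|\le h$.

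**Proof.** *Assumptions.* Each $\psi$ is tame and supported in a ball of radius $O(\epsilon)$. So $|\psi|\le C\epsilon^2$ and $\|\nabla\psi\|\le C\epsilon$. By (D1), each $\bar\psi$ is tame and $\|\nabla_y\bar\psi\|\le C\epsilon$. The function $\bar\psi_{i+1,u}$ vanishes outside $\mathcal C_{i,u}$.

The $j$-th derivatives of $\omega_{i,u}$ are $O(r_i^{-j})$, so $r_i^2\omega_{i,u}$ and $r_i^2\omega_{i,u}^2$ are tame. Lemma 3, applied to each parity, now shows that the UL loss is tame. All its terms other than $U_0$ and $\mathrm{hub}$ are bounded, which gives the bound on the initial gap. The conditions on $g$ and $y^*(0)$ are immediate.

*Removing $y$.* Assume that the outcome is good, and let $\bar\Gamma$ be the average of $\Gamma$. For $|s-s_i|\le\frac12$, we have $\|\bar\Gamma(s)/\epsilon-(\hat a_i,\hat b_i)\|\le0.03$. On the open set $\{\|y-\bar\Gamma(s)\|<\epsilon/30\}$, property (D2) therefore gives $\bar\psi_{i,u}=\psi_{i,u,u+\sigma_i}$. On this set, the average of the displayed $f$ is a tame function $\Phi(x,w)$ that does not depend on $y$.

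If $p\ge d/3$, then $y^*=\bar\Gamma(s)$, and so $F=\Phi$.

If $p<d/3$, consider a point with $\|\nabla F\|\le\lambda\epsilon$. Since $\|\bar\Gamma\|\le2\epsilon$, the $y$-gradient first gives $\|y\|\le C\epsilon$. It then gives $\|y-\bar\Gamma(s)\|\le C\lambda\epsilon<\epsilon/30$. As $\|\bar\Gamma'\|\le C\epsilon$, we conclude that $\|\nabla\Phi\|\le\|\nabla F\|+C\epsilon^2$.

*Removing $w$.* Let $\bar\alpha_{i,u}$ be the group average of $\hat\alpha'_{i,u}$. The copies $\zeta_1,\dots,\zeta_K$ of any table bit consist of some number $r$ of plus signs, followed by minus signs. A direct computation gives

$$\frac1K\sum_{l=1}^K(1+2\varpi_l\zeta_l)=\Big(\frac{2r}K-1\Big)^2=\Big(\frac1K\sum_{l=1}^K\zeta_l\Big)^2 .$$

Hence the group average of $\mathsf n_{i,u}$ is exactly $\|\bar\alpha_{i,u}\|^2$.

Define the Lipschitz map $w_*(x)$ by

$$w^j_{*A}=\sum_{i\equiv j\ (\mathrm{mod}\ 2)}\ \sum_u r_i\,\omega_{i,u}\,\bar\alpha_{i,u},$$

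and likewise for group B. At $w_*$, the Huber terms cancel the record terms, both in value and in $w$-gradient.

A decoder in $V$ has a nonzero coefficient only on its cell $\mathcal C_{i,u}$. There $w^i_*/r_i=(\bar\alpha_{i,u},\bar\beta_{i,u})$. By (D2), the decoder is locally constant at this point. It equals $1$ if $(u',u)=(u_{i-1},u_i)$, and $0$ otherwise. By (3),

$$\Phi(x,w_*(x))=\lambda U(x),\qquad \nabla_w\Phi(x,w_*(x))=0.$$

Consequently $\nabla_x\Phi(x,w_*(x))=\lambda\nabla U(x)$.

If a block of $w$ has norm at least $32R$, the gradient in that block has norm $32R$. Where all blocks have norm at most $32R$, the function $\Phi$ is $\frac12$-strongly convex in $w$. Indeed, the record terms change its Hessian by at most $\frac14$, and $\lambda V$ changes it by at most $C\lambda$.

Thus $\|\nabla\Phi\|\le1$ implies $\|w-w_*\|\le2\|\nabla\Phi\|$. Tameness then gives $\lambda\|\nabla U\|\le C\|\nabla\Phi\|$. Since $\epsilon$ is small, Lemma 4 completes the proof. ∎

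### A.5 What a Private Transcript Reveals

Fix a protocol as in Theorem 2, taking $\delta=0$ in the zCDP case. Since $\Xi$ is finite, each message distribution is dominated by its average over the sender's possible datasets. The transcript therefore has a density of the form

$$\prod_{m=1}^Mp_m(\pi\mid S^m)\tag{5}$$

with respect to a measure that does not depend on the data.

Let $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity is jointly convex, and it is at most $2\,\mathrm{TV}(P,Q)$ and at most $\mathrm{KL}(P\|Q)$.

Suppose that $\zeta$ is a uniform sign string and that $\Pi$ has law $P_\zeta$ given $\zeta$. Let $\zeta^{(j)}$ be $\zeta$ with bit $j$ flipped. The logarithmic Sobolev inequality on the cube (Gross, 1975), integrated over transcripts, states that

$$I(\zeta;\Pi)\le\tfrac12\sum_j\mathbb E\,\mathsf H^2(P_\zeta,P_{\zeta^{(j)}}).\tag{6}$$

**Lemma 6.** Fix all records but one. With probability $\vartheta$, let that record be a function of a uniform string $\zeta\in\{\pm1\}^B$. Otherwise let it be a fixed record. If $P_{j,\pm}$ is the law of $\Pi$ given $\zeta_j=\pm1$, then

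$$\sum_j\mathsf H^2(P_{j,+},P_{j,-})\le C(\vartheta^2\rho+B\delta).$$

**Proof.** Let $P_0$ be the law of $\Pi$ with the fixed record. The law for any other value of the record is within total variation $2\delta$ of a law $P'$ with $\chi^2(P'\|P_0)\le7\rho$. Under zCDP, this follows from the Rényi bound of order two. Under approximate privacy, clip the density to lie between $e^{-\sqrt\rho}P_0$ and $e^{\sqrt\rho}P_0$, and then restore the total mass within these limits.

Make these replacements. Up to a constant factor, this costs $C\delta$ in each summand. After the replacements, the sum is at most

$$4\sum_jI(\zeta_j;\Pi)\le4I(\zeta;\Pi)\le4\max_{P'}\chi^2\big((1-\vartheta)P_0+\vartheta P'\,\big\|\,P_0\big)\le28\vartheta^2\rho.\qquad∎$$

**Lemma 7** (Jayram, 2009)**.** Let each client draw its data independently from one of two laws. Let $P_b$ be the law of $\Pi$ when exactly the clients in the set $b$ use their second law. Then

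$$\mathsf H^2(P_\emptyset,P_{\{1,\dots,M\}})\le4\sum_m\mathsf H^2(P_\emptyset,P_{\{m\}}).$$

**Proof.** Add idle clients to make $M$ a power of two. For disjoint sets $b$ and $b'$, formula (5) gives $\mathsf H(P_\emptyset,P_{b\cup b'})=\mathsf H(P_b,P_{b'})$. Also, any vectors $v_1,\dots,v_j$ satisfy $\sum_{i<i'}\|v_i-v_{i'}\|^2\le j\sum_i\|v_i\|^2$.

Apply this to the vectors $\sqrt{P_b}-\sqrt{P_\emptyset}$, where $b$ ranges over the $j$ blocks of a partition. Merging the blocks by a random perfect matching multiplies $\sum_b\mathsf H^2(P_\emptyset,P_b)$ by at most $j/(j-1)$ in expectation. Start from singletons, repeat, and use $\prod_{t\ge1}(1-2^{-t})^{-1}<4$. ∎

**Lemma 8.** Fix arbitrary tables and keys. Let $P$ be the law of $\Pi$, including the randomness of the copies.

(a) If $P^j$ is the law after table bit $j$ is flipped, then

$$\sum_j\mathsf H^2(P,P^j)\le C(Mn)^3(1+JNk\delta).$$

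(b) If $P^{i,j}$ is the law after bit $j$ is flipped in both $a_i$ and $b_i$, then

$$\sum_{i,j}\mathsf H^2(P,P^{i,j})\le CMn^2(\epsilon^2\rho+J\ell\delta).$$

**Proof.** Consider one string of $B$ bits that is copied into $K$ records, with $\vartheta=1$ for tables. Condition on the pattern of bit $j$. For each of its stars, take the squared Hellinger distance between the transcript laws obtained by setting that star to $+$ and to $-$. Let $A_j$ be the sum of these quantities over the stars. It is a function of the pattern.

For each of the $K$ records, condition on all patterns and on all other data, except that record's stars and whether its copy is kept. Lemma 6 and convexity give

$$\sum_j\mathbb EA_j\le CK(\vartheta^2\rho+B\delta).\tag{7}$$

By convexity again, flipping bit $j$ changes the law by at most the Hellinger distance $d_j$ between the laws for its two constant patterns.

For tables, pass from one constant pattern to the other by changing one record at a time. Step $r$ switches the star of the pattern $+^{r-1}*-^{K-r}$, which has probability $10^{-5}/K$. The triangle inequality and Cauchy–Schwarz give $d_j^2\le CK^2\,\mathbb EA_j$. With (7), this proves (a).

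For one client's keys, let $Q_r^\pm$ be the law when bit $j$ has $r$ stars and common sign $\pm$. Then $Q^\pm_0$ correspond to the constant patterns, and $Q_K^+=Q_K^-$. Setting a random star to the common sign turns $Q_r^\pm$ into $Q_{r-1}^\pm$. Therefore

$$\mathsf H^2(Q^\pm_{r-1},Q^\pm_r)\le\mathbb E[A_j\mid\pm,r]/r.$$

Each pair $(\pm,r)$ has probability at least $c/\sqrt{rK}$. The triangle inequality and Cauchy–Schwarz give

$$d_j^2\le C\,\mathbb EA_j\sum_{r=1}^K\sqrt{K/r}\le CK\,\mathbb EA_j .$$

By (7) and $K\vartheta=n\epsilon$, one client contributes at most $Cn^2(\epsilon^2\rho+J\ell\delta)$. This argument also holds given the table copies, and the clients' data are then independent. Lemma 7 and convexity prove (b). ∎

**Lemma 9.** Every function $\hat u$ of the transcript satisfies $\mathbb P(\hat u=u_J)\le0.1$.

**Proof.** *Step 1: some pair of keys is almost unread.* By Lemma 8(b), there is a stage $i$ with

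$$\mathbb E\sum_j\mathsf H^2(P,P^{i,j})\le CMn^2(\epsilon^3\rho+\ell\delta)\le10^{-8}\ell .$$

The last inequality holds because $Mn^2\rho\epsilon^3=c_0^3(d+p)$ and $Mn^2\delta\le(Mn)^{-2}$.

Let $W$ consist of all secrets except $(a_i,b_i)$. In particular, $W$ includes $\sigma_i$. Given $W$ and $a_i\odot b_i$, the key $a_i$ is uniform. So (6) gives

$$I(a_i;\Pi\mid W)\le I(a_i;\Pi\mid W,a_i\odot b_i)\le10^{-8}\ell,$$

and the same bound holds for $b_i$.

*Step 2: this pair can be replaced by independent uniform strings.* Given $W$, let $P$ and $Q$ be the transcript densities before and after the replacement. By (5), the posterior of $(a_i,b_i)$ given $\Pi=\pi$ has a density $X(a)Y(b)$ with respect to $\mathcal P_{\sigma_i}$. Moreover, $Q(\pi)/P(\pi)=\mathbb EX\,\mathbb EY$, with uniform expectations.

With probability at least $0.98$ over $(W,\Pi)$, both posterior marginals have divergence at most $10^{-6}\ell$ from uniform. Fix such an outcome. Any set of values of one key with posterior probability at least $0.01$ then has uniform measure at least

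$$m_0=\exp(-10^{-4}\ell-100).$$

Let $x_0$ be the largest number such that $\{X\ge x_0\}$ has posterior probability at least $0.01$. Define $y_0$ in the same way. The posterior has total mass one, so (2) gives $x_0y_0(m_0^2-e^{-\ell/100})\le1$. Since $\ell$ is large, $x_0y_0e^{-\ell/100}\le0.01$.

The event $\{X\le x_0,\ Y\le y_0\}$ has posterior probability at least $0.98$. Apply (2) to $X\mathbf 1_{X\le x_0}/x_0$ and $Y\mathbf 1_{Y\le y_0}/y_0$. This gives $\mathbb EX\,\mathbb EY\ge0.97$. The replacement therefore changes the law of $(W,\Pi)$ by total variation

$$\mathbb E_P(1-Q/P)_+\le0.05.$$

*Step 3: the rest of the path is then hidden.* After the replacement, condition on all keys, on $\sigma_j$ for $j\ne i$, and on the tables of the stages before $i$. The label $u_i$ remains uniform. The cells of stages $i,\dots,J$ split into $N$ disjoint *lanes*

$$\{(j,\ u+\sigma_{i+1}+\dots+\sigma_j):\ i\le j\le J\},\qquad u\in\mathbb Z_N.$$

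Write $\alpha[u]$ and $\beta[u]$ for the table entries on lane $u$. Given $u_i=u$, the entries of these stages are independent and uniform, except that $\alpha[u]\odot\beta[u]$ is a prescribed string. Let $P_u$ be the resulting law of $\Pi$. Let $P_\circ$ be its law when no product is prescribed.

By (5), the transcript density given $\alpha[u]$ and $\beta[u]$ has the form $P_\circ(\pi)X(\alpha[u])Y(\beta[u])$. Here $X$ and $Y$ depend on $\pi$ and have uniform mean one. Prescribing the product leaves both marginals uniform, and

$$1-XY\le(1-X)_++(1-Y)_+.$$

Pinsker's inequality therefore yields

$$\mathrm{TV}(P_u,P_\circ)\le\sqrt{I_\circ(\alpha[u];\Pi)+I_\circ(\beta[u];\Pi)},$$

where $I_\circ$ is mutual information with no product prescribed.

In that experiment the $2N$ strings are independent. Their informations thus sum to at most their joint information, which is bounded by (6) and Lemma 8(a). It follows that

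$$\frac1N\sum_u\mathrm{TV}(P_u,P_\circ)\le\sqrt{C(Mn)^3(1/N+Jk\delta)}\le\sqrt{Ck(Mn)^{-1/3}}\le0.02 .$$

Under our conditioning, guessing $u_J$ is equivalent to guessing $u_i$. Adding the error from Step 2 gives $\mathbb P(\hat u=u_J)\le1/N+0.02+0.05\le0.1$. ∎

### A.6 Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Run the protocol on the random dataset of Section A.4. Let $\hat u$ index the vector $e_u$ nearest to the block $z^J$ of the output. If the outcome is good and $\|\nabla F(\hat x)\|\le c\epsilon$, Lemma 5 gives $\hat u=u_J$. By Lemma 9,

$$\mathbb P(\|\nabla F(\hat x)\|\le c\epsilon)\le0.1+0.1<1/4.$$

The same bound therefore holds for some fixed dataset.

To meet the prescribed $L,\mu,\Delta$, replace the losses by $t'f(\cdot,y/t;\xi)$ and $\mu t^2g(\cdot,y/t;\xi)$, where $y$ now denotes the LL variable. Choose $t$ and then $t'$ small in terms of $L,\mu,\Delta$. This multiplies $F$ by $t'$ and changes only the constant $c$. ∎

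**Proof of Corollary 1.** For the upper bound, run Algorithm 1 through the summation primitive, with noise variance $2\varsigma^2/M$ per client. The clients outside any permitted coalition contribute total variance at least $\varsigma^2$, so the privacy proof applies. The accuracy proof applies with $M$ replaced by $M^2/2$.

For the lower bound, merge the server and the first half of the clients into one party. Merge the second half into another party. Implement each summation by having the second party send its partial sum.

The transcript between these parties, including the output, can be computed from the view of the server together with either half. It is therefore $\rho$-zCDP with respect to every record. Apply Theorem 2 with two clients holding $Mn/2$ records each. ∎
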